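# Concavity of the crossover from microscopic to macroscopic linear statistics for the homogeneous 2D Coulomb gas at β = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the two-dimensional Coulomb gas at $\beta=2$ and uniform density $B/\pi$, i.e. the infinite Ginibre process. We study $\mathcal L=\sum_i f(z_i)$ for a nonzero real, bounded, compactly supported function $f$, with no symmetry or smoothness. Increasing $B$ amounts to dilating $f$ from microscopic to macroscopic size. We prove that the centered cumulant generating function $F(B)=\log\langle e^{\mathcal L-\langle\mathcal L\rangle}\rangle$ is strictly increasing and strictly concave in $B$. This follows from an exact formula which expresses $-F''$ as a squared norm. For the gas of $N$ particles on the sphere at $\beta=2$ we prove concavity and monotonicity in $N$, which answers a question raised by Fang in 2004. It follows that, for any bounded planar region of positive area, the hole probability is log-concave in $B$, and the entanglement entropy of the filled lowest Landau level is increasing and concave in $B$. For smooth compactly supported radial profiles, the bulk scaling function of Le Doussal and Schehr obeys an analogous formula, which is the energy balance of the Burgers equation. Monotonicity can fail at the edge of the droplet, and concavity on the sphere fails for every $\beta>2$.

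## 1. Introduction

At inverse temperature $\beta=2$, the planar Coulomb gas describes the eigenvalues of complex Ginibre matrices [1]. It also describes free fermions which fill the lowest Landau level, for instance in a rotating trap [2]. Its fluctuations are commonly probed through *linear statistics* $\mathcal L=\sum_i f(z_i)$. When $f$ is the indicator of a region, one speaks of *counting statistics*.

Much is known when the support of $f$ is large compared with the distance between particles. For smooth $f$ the fluctuations become Gaussian, with a variance given in the bulk by the Dirichlet energy [3]. The higher cumulants were studied in [4, 5]. For large regular regions, the counting statistics and the entanglement entropy obey area laws [2, 6, 7], and hole probabilities are governed by electrostatics [8].

Le Doussal and Schehr [9] recently computed the crossover between the microscopic and macroscopic regimes for radial functions. They took $f$ to vary across a ring of width $\xi/\sqrt N$, and obtained the cumulant generating function (CGF) at large $N$ for every $\xi$. In one of their examples the variance has a maximum at a finite $\xi$. In that setting, however, changing $\xi$ alters the width of the ring and leaves its length fixed.

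This suggests the following question. *If the whole function $f$ is dilated, what shapes can the crossover of the CGF take?* In particular, can it overshoot, or have inflection points when the features of $f$ become commensurate with the particle spacing? For the variance, a Fourier formula excludes both. This does not settle the question, since higher cumulants have no fixed sign and a large $f$ opens holes in the gas.

The closest earlier results concern Toeplitz determinants. For the log-gas on the circle, the centered CGF increases with $N$, a classical ingredient of the strong Szegő theorem [10]. Fang [11, Remark 5.5] left open whether the same holds on the sphere, and conjectured the Gaussian upper bound which would follow. Berman proved a sharper form of that bound, using convexity along Kähler geodesics, together with the corresponding limit theorem and extensions to other potentials [12, 13, 14]. These results compare a given scale with the macroscopic limit, and do not compare two finite scales. Chang and Gui [15] proved a first monotonicity step for different determinants, built from spherical harmonics. To our knowledge Fang's question has remained open, and concavity has not been considered in the plane or on the sphere.

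Our aim is to show that in the homogeneous gas the crossover is always increasing and concave in the area covered by $f$.

## 2. Model, observables and main results

### 2.1 Model

The Ginibre ensemble has joint density proportional to $\prod_{i<j}|z_i-z_j|^2\,e^{-N\sum_i|z_i|^2}$ on $\mathbb C^N$. Its bulk is described by the infinite Ginibre process. For $B>0$, consider the orthonormal functions

$$
e_n(z)=\sqrt{\frac{B^{n+1}}{\pi\,n!}}\;z^n e^{-B|z|^2/2},\qquad n\ge0, \tag{1}
$$

and let $P$ be the orthogonal projection of $L^2(\mathbb C)$ onto their closed span. The infinite process is the determinantal process with kernel $P$, and we denote its averages by $\langle\cdots\rangle_B$. It is translation invariant, with density $B/\pi$. For the fermions, $B$ is proportional to the magnetic field.

We also consider $N$ particles on the unit sphere, with joint density proportional to $\prod_{i<j}|x_i-x_j|^2$ with respect to $\omega^{\otimes N}$. Here $\omega$ is the uniform probability measure and $|x-y|$ is the chordal distance.

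### 2.2 Linear statistics

In the plane, a *test function* is a real, bounded, measurable function $f$ of compact support. We set

$$
F(B)=F(B;f)=\log\big\langle e^{\sum_i f(z_i)}\big\rangle_B-\frac B\pi\int f\,d^2z. \tag{2}
$$

The Laplace parameter is absorbed in $f$, so the centered CGF at a real parameter $\mu$ is $F(B;-\mu f)$. By scaling, $F(1;f(\cdot/\xi))=F(\xi^2;f)$. Thus $B=\xi^2$ is the crossover variable.

To include hole probabilities, we call a *weight* any bounded measurable $w\ge0$ which equals $1$ outside a compact set. The standard Fredholm formula for determinantal processes gives

$$
\Phi(B):=\log\Big\langle\prod_i w(z_i)\Big\rangle_B=\log\det T,\qquad T_{mn}=\int\overline{e_m}\,e_n\,w\,d^2z. \tag{3}
$$

We write $a^\dagger$ for the matrix defined by $a^\dagger e_n=\sqrt{n+1}\,e_{n+1}$, and $a$ for its adjoint, so that $[a,a^\dagger]=1$.

### 2.3 Main results

Our first result is an exact formula, valid at every scale.

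**Theorem 1.** *For every weight $w$ and every $B>0$,*

$$
\Phi''(B)=-\nu(B),\qquad \nu(B)=\frac{\operatorname{Tr}Z^2}{2B^2},\qquad Z=[T^{-1}aT,\,a^\dagger]-1. \tag{4}
$$

*Moreover $\nu(B)>0$ for all $B$, unless $w=1$ almost everywhere.*

The matrix $a^\dagger$ is multiplication by $\sqrt B\,z$, and $T^{-1}aT$ is its adjoint for the scalar product weighted by $w$. Hence $Z$ measures how much the weight deforms the canonical commutation relation. Integrating (4) gives the whole crossover.

**Theorem 2.** *Let $f$ be a test function, not almost everywhere zero, and let $\nu$ correspond to $w=e^f$. Then*

$$
F(B)=\int_0^\infty\min(B,s)\,\nu(s)\,ds, \tag{5}
$$

*and*

$$
\int_0^\infty\nu(s)\,ds=\frac1\pi\int(e^f-1-f)\,d^2z,\qquad
\int_0^\infty s\,\nu(s)\,ds=\frac1{8\pi}\int|\nabla f|^2\,d^2z, \tag{6}
$$

*where the last integral is $+\infty$ if $f\notin H^1$. In particular, $F$ is strictly increasing and strictly concave.*

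The two moments in (6) are the Poisson and the Gaussian ends of the crossover. Any two scales $B<B'$ are related by $F(B)<F(B')<(B'/B)F(B)$. For $f\in H^1$, the planar form of Berman's bound becomes an identity with a positive remainder,

$$
F(B)=\frac1{8\pi}\int|\nabla f|^2\,d^2z-\int_B^\infty(s-B)\,\nu(s)\,ds. \tag{7}
$$

In Section 4.3 we show that $F$ also describes the bulk of the finite Ginibre ensemble, up to exponentially small errors. On the sphere the statement is exact at finite $N$.

**Theorem 3.** *Let $w\ge0$ be integrable on the sphere and not almost everywhere zero. Let $D_N$ be the average of $\prod_{i=1}^Nw(x_i)$ in the $N$-particle gas, with $D_0=1$. Then*

$$
D_{N-1}\,D_{N+1}\le D_N^2\qquad\text{for all }N\ge1. \tag{8}
$$

*If $w=e^f$ with $f$ integrable, then $F_N=\log D_N-N\int f\,d\omega$ is concave and nondecreasing in $N$. If moreover $f\in H^1$, then the numbers $\delta_k=\log\frac{D_k^2}{D_{k-1}D_{k+1}}\ge0$ satisfy*

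$$
F_N=\sum_{k\ge1}\min(N,k)\,\delta_k,\qquad\sum_{k\ge1}k\,\delta_k=\frac1{8\pi}\int|\nabla f|^2\,dA, \tag{9}
$$

*where $dA=4\pi\,d\omega$.*

The monotonicity of $F_N$ answers Fang's question. The three theorems have the following consequence, which needs no regularity, convexity or connectedness of the region.

**Corollary.** *Let $\Omega\subset\mathbb C$ be bounded and measurable, with positive area.*

*(i) The probability that $\Omega$ contains no particle is strictly log-concave in $B$.*

*(ii) The von Neumann entanglement entropy of $\Omega$ in the filled lowest Landau level is strictly increasing and strictly concave in $B$.*

*On the sphere, for measurable $\Omega$ with $\omega(\Omega)<1$, the same statements hold in $N$, without the claim of strictness.*

Finally we return to the radial statistics $\sum_i\phi\big(\sqrt N(|z_i|-\hat r)/\xi\big)$ of [9]. For $\hat r$ in the bulk of a radial droplet of density $\rho_{\rm eq}$, the centered CGF obtained there at large $N$ is

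$$
\sqrt N\,\frac{\hat r}{2\xi}\,\Gamma(\sigma^2;-\mu\phi),\qquad\sigma^{-2}=4\pi\rho_{\rm eq}(\hat r)\,\xi^2, \tag{10}
$$

where

$$
\Gamma(t;g)=\frac1t\int_{\mathbb R}\big[h(t,y)-g(y)\big]\,dy,\qquad h(t,y)=\log\overline{e^{g(y+v)}}. \tag{11}
$$

The bar is the average over a centered Gaussian variable $v$ of variance $t$. We take (10) from [9], and our last result concerns the scaling function $\Gamma$.

**Theorem 4.** *Let $g\in C_c^\infty(\mathbb R)$ be real and nonzero.*

*(a) The function $\Gamma(t;g)$ is strictly decreasing in $t$, and*

$$
\Gamma(t;g)=\frac12\int g'^2\,dy-\frac12\int_0^t ds\,\Big(1-\frac st\Big)\int\big(\partial_y^2h(s,y)\big)^2dy. \tag{12}
$$

*(b) The function $k^{-2}\,\Gamma(1/k;kg)$ is nondecreasing in $k>0$. As $k\to\infty$ it tends to*

$$
\int\Big(\max_u\big[g(u)-\tfrac12(u-y)^2\big]-g(y)\Big)\,dy. \tag{13}
$$

### 2.4 Outline

Theorem 1 is proved in Section 3, Theorem 2 in Section 4, and Theorem 3 in Section 5. Section 6 gives the applications to holes and to entanglement. Section 7 treats the radial statistics and their rate function. Two technical points are proved in the appendices.

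## 3. Exact determinantal formula for the second derivative

Let $\mathcal S$ be the set of matrices whose $(m,n)$ entry decays faster than any power of $m+n$. We use two facts from Appendix A.

* The matrix $T$ is positive, with bounded inverse. Both $K=T-1$ and $T^{-1}-1$ are smooth functions of $B$ with values in $\mathcal S$.
* A product of matrices $a$, $a^\dagger$, $T^{\pm1}$ and at least one element of $\mathcal S$ belongs to $\mathcal S$. Its trace is invariant under cyclic permutations.

Every trace below is of this kind.

### 3.1 Evolution with the density

Let a dot denote $B\,\partial_B$, and let $\hat n=a^\dagger a$. Differentiating (1) and (3), and using $\sqrt B\,z\,e_n=\sqrt{n+1}\,e_{n+1}$, we find

$$
\dot T_{mn}=\Big(1+\frac{m+n}2\Big)T_{mn}-\sqrt{(m+1)(n+1)}\;T_{m+1,n+1},
$$

that is,

$$
\dot T=T+\tfrac12(\hat nT+T\hat n)-aTa^\dagger. \tag{14}
$$

Write

$$
A=T^{-1}aT=a+X,\qquad X=T^{-1}[a,K]\in\mathcal S,
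$$

so that $Z=[X,a^\dagger]\in\mathcal S$. Since $aa^\dagger=\hat n+1$, equation (14) gives

$$
Y:=T^{-1}\dot T=1+\tfrac12\big(T^{-1}\hat nT+\hat n\big)-Aa^\dagger=\tfrac12\,T^{-1}[\hat n,K]-Xa^\dagger. \tag{15}
$$

The matrix $T^{-1}[\hat n,K]$ has zero trace, because $K$ commutes with $T^{-1}$. Therefore

$$
\dot\Phi=\operatorname{Tr}Y=-\operatorname{Tr}(Xa^\dagger). \tag{16}
$$

Next, $\dot X=\dot A=[A,Y]$. We use the first expression for $Y$ in (15), together with

$$
[A,T^{-1}\hat nT]=A,\qquad[A,\hat n]=a+[X,\hat n],\qquad[A,Aa^\dagger]=A(1+Z).
$$

This yields

$$
\dot X=-\tfrac12X+\tfrac12[X,\hat n]-AZ. \tag{17}
$$

Since $[\hat n,a^\dagger]=a^\dagger$, we have $\operatorname{Tr}([X,\hat n]a^\dagger)=\operatorname{Tr}(Xa^\dagger)$. The first two terms of (17) thus cancel in the derivative of (16), which leaves

$$
\ddot\Phi=\operatorname{Tr}(Za^\dagger A)=\operatorname{Tr}(Z\hat n)+\operatorname{Tr}(Za^\dagger X). \tag{18}
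$$

The first term equals $\operatorname{Tr}(X[a^\dagger,\hat n])=\dot\Phi$. For the second, put $U_1=Xa^\dagger$ and $U_2=a^\dagger X$. Then $Z=U_1-U_2$ and $\operatorname{Tr}U_1^2=\operatorname{Tr}U_2^2$, so that

$$
\operatorname{Tr}Z^2=2\operatorname{Tr}U_2^2-2\operatorname{Tr}(U_1U_2)=-2\operatorname{Tr}(ZU_2).
$$

Hence $B^2\Phi''=\ddot\Phi-\dot\Phi=-\frac12\operatorname{Tr}Z^2$, which is (4).

### 3.2 Positivity

The matrix

$$
H=TZ=aTa^\dagger-Ta^\dagger T^{-1}aT-T
$$

is Hermitian and belongs to $\mathcal S$. With $\|\cdot\|_2$ the Hilbert–Schmidt norm, we get

$$
\operatorname{Tr}Z^2=\big\|T^{-1/2}HT^{-1/2}\big\|_2^2\ge0, \tag{19}
$$

with equality only if $Z=0$.

To treat the equality case, we note that a matrix $M\in\mathcal S$ which commutes with $a^\dagger$ must vanish. Indeed $Me_n=(a^\dagger)^nMe_0/\sqrt{n!}$, while $\|(a^\dagger)^nc\|^2\ge n!\,\|c\|^2$ for any rapidly decreasing vector $c$. Thus $\|Me_0\|\le\|Me_n\|\to0$. This gives $Me_0=0$, and then $M=0$.

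Suppose that $Z=0$ for some $B$. The observation gives $X=0$, i.e. $[a,K]=0$. Taking adjoints and applying it again gives $K=0$. The compactly supported function $(w-1)e^{-B|z|^2}$ is then orthogonal to all polynomials in $z$ and $\bar z$, so $w=1$ almost everywhere. This proves Theorem 1. ∎

**Remark 1.** For a radial weight, $T$ is diagonal, with entries $t_n$. Formula (4) then reads

$$
B^2\Phi''=-\frac12\sum_{n\ge0}\Big((n+1)\frac{t_{n+1}}{t_n}-n\frac{t_n}{t_{n-1}}-1\Big)^2,
$$

where the middle term is absent for $n=0$. For the hole probability of the unit disk, both sides equal $-B^2+O(B^3)$ at small $B$.

## 4. Formula for the crossover

### 4.1 Previous results for smooth linear statistics

We use two known limit theorems. They serve only to identify the macroscopic limits in (6) and (9).

* Rider and Virág [3, Theorem 1]. For real $f\in H^1\cap L^1(\mathbb C)$, the variable $\sum_if(z_i)-\frac B\pi\int f$ converges in law as $B\to\infty$ to a centered Gaussian of variance $\frac1{4\pi}\int|\nabla f|^2$.
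* Berman [13, Theorem 1.3]. For $f\in H^1$ on the sphere, $F_N\to\frac1{8\pi}\int|\nabla f|^2dA$ as $N\to\infty$.

We also need the variance in the plane. Since $|P(z,z')|^2=(B/\pi)^2e^{-B|z-z'|^2}$, it equals

$$
V(B)=\frac B\pi\int\frac{d^2k}{(2\pi)^2}\,|\hat f(k)|^2\big(1-e^{-|k|^2/4B}\big). \tag{20}
$$

By dominated convergence, $V(B)/B\to0$ as $B\to\infty$. By monotone convergence, $V(B)$ increases to $\frac1{4\pi}\int|\nabla f|^2$, which may be infinite.

### 4.2 Matching with the microscopic and macroscopic limits

Let $w=e^f$. By Theorem 1, $F''=-\nu<0$. It remains to determine the behavior of $F$ at the two ends.

At small $B$, we have $\operatorname{Tr}K=\frac B\pi\int(w-1)$, and the trace norm satisfies $\|K\|_1\le\frac B\pi\int|w-1|$. Therefore

$$
F(B)=\frac B\pi\int(e^f-1-f)\,d^2z+O(B^2). \tag{21}
$$

Thus $F(0^+)=0$, and by concavity $F'(0^+)$ is the coefficient of $B$ in (21).

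At large $B$, we use the bounds proved in Appendix B,

$$
\tfrac12e^{-2\|f\|_\infty}V(B)\le F(B)\le\tfrac12e^{2\|f\|_\infty}V(B). \tag{22}
$$

They give $F(B)/B\to0$, so $F'(\infty)=0$ and

$$
F'(B)=\int_B^\infty\nu(s)\,ds>0.
$$

Letting $B\to0$ gives the first identity in (6), and integrating in $B$ gives (5). In particular $\int_0^\infty s\,\nu(s)\,ds=F(\infty)$.

If $f\notin H^1$, then (22) gives $F(\infty)=\infty$. If $f\in H^1$, then (22) applied to $2f$ shows that $e^{\mathcal L-\langle\mathcal L\rangle_B}$ has a second moment bounded uniformly in $B$. These variables are therefore uniformly integrable, and the theorem of Rider and Virág gives $F(\infty)=\frac1{8\pi}\int|\nabla f|^2$. This proves Theorem 2. ∎

### 4.3 The Ginibre ensemble at finite N

Let $f$ be a test function and let $f_N(z)=f\big(\sqrt N(z-\hat z)/\xi\big)$. Suppose that $f_N$ is supported in the disk $D=\{|z|\le r\}$, with $r<1$. We claim that, in the $N$-particle Ginibre ensemble, $\mathcal L_N=\sum_if_N(z_i)$ satisfies

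$$
\log\big\langle e^{\mathcal L_N-\langle\mathcal L_N\rangle}\big\rangle=F(\xi^2;f)+O(e^{-cN}), \tag{23}
$$

with constants depending only on $r$ and $\|f\|_\infty$. This covers all scales, from $\xi\to0$ up to $\xi$ of order $\sqrt N$.

To prove it, take $B=N$ and $w=e^{f_N}$, and let $\Pi$ be the projection onto $e_0,\dots,e_{N-1}$. Then $\langle e^{\mathcal L_N}\rangle=\det(1+\Pi K\Pi)$. Every convex combination of $1+K$ and $1+\Pi K\Pi$ is bounded below by $e^{-\|f\|_\infty}$. Their log-determinants therefore differ by at most

$$
e^{\|f\|_\infty}\|K-\Pi K\Pi\|_1\le2e^{\|f\|_\infty}\|w-1\|_\infty\,\|\mathbb 1_DP\|_2\,\|\mathbb 1_D(P-\Pi)\|_2.
$$

Here $\|\mathbb 1_DP\|_2^2=Nr^2$ and

$$
\|\mathbb 1_D(P-\Pi)\|_2^2=\sum_{n\ge N}\operatorname{Prob}(\mathcal N>n),
$$

where $\mathcal N$ is a Poisson variable of mean $Nr^2$. This sum is exponentially small because $r<1$. The means in the finite and infinite gases differ by at most $\|f\|_\infty$ times the same sum. Finally $F(N;f_N)=F(\xi^2;f)$ by translation and scaling, which proves (23).

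## 5. The gas on the sphere

We use the stereographic coordinate $z$, in which

$$
d\omega=\frac{d^2z}{\pi(1+|z|^2)^2},\qquad|x-x'|^2=\frac{4|z-z'|^2}{(1+|z|^2)(1+|z'|^2)}.
$$

Let $\mathcal P_N$ be the space of polynomials of degree less than $N$, with norm

$$
\|p\|_N^2=\int\frac{|p(z)|^2}{(1+|z|^2)^{N-1}}\,w\,d\omega.
$$

Let $G_N(w)$ be the Gram determinant of $1,z,\dots,z^{N-1}$, with $G_0=1$. Andréief's identity gives $D_N=G_N(w)/G_N(1)$.

The three determinants in (8) are related by the classical Euler sequence

$$
0\to\mathcal P_{N-1}\xrightarrow{\ \iota\ }\mathcal P_N\oplus\mathcal P_N\xrightarrow{\ m\ }\mathcal P_{N+1}\to0,\qquad\iota(p)=(zp,-p),\quad m(p,q)=p+zq. \tag{24}
$$

The map $m$ is onto, and its kernel is the image of $\iota$. The definition of the norms gives

$$
\|p\|_{N+1}^2+\|zp\|_{N+1}^2=\|p\|_N^2,\qquad p\in\mathcal P_N. \tag{25}
$$

Applied with $N-1$ in place of $N$, this shows that $\iota$ is an isometry.

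Consider the basis of $\mathcal P_N\oplus\mathcal P_N$ formed by $\iota(1),\dots,\iota(z^{N-2})$ and by the vectors

$$
u_k=(z^k,0)\quad(0\le k<N),\qquad u_N=(0,z^{N-1}).
$$

It is obtained from the monomial basis by a matrix of determinant $\pm1$, so its Gram determinant is $G_N^2$. Let $u_k^\perp$ be the component of $u_k$ orthogonal to $\ker m$. Since $\iota$ is an isometry,

$$
G_N^2=G_{N-1}\,\operatorname{Gram}(u_0^\perp,\dots,u_N^\perp).
$$

On the other hand $m\,u_k^\perp=z^k$, so that

$$
G_{N+1}=\det(mm^\dagger)\,\operatorname{Gram}(u_0^\perp,\dots,u_N^\perp).
$$

Therefore

$$
\frac{G_{N-1}G_{N+1}}{G_N^2}=\det\Lambda,\qquad\Lambda=mm^\dagger. \tag{26}
$$

The positive operator $\Lambda$ acts on a space of dimension $N+1$, and *its trace does not depend on $w$*. Indeed, if $p_1,\dots,p_N$ is an orthonormal basis of $\mathcal P_N$, then (25) gives

$$
\operatorname{Tr}\Lambda=\|m\|_2^2=\sum_{j=1}^N\big(\|p_j\|_{N+1}^2+\|zp_j\|_{N+1}^2\big)=N.
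$$

The arithmetic–geometric mean inequality now yields

$$
\det\Lambda\le\Big(\frac N{N+1}\Big)^{N+1}. \tag{27}
$$

For $w=1$ the monomials are orthogonal, with $\|z^k\|_N^2=k!\,(N-1-k)!/N!$. In that case $\Lambda$ is diagonal, with entries

$$
\frac{\|z^k\|_{N+1}^2}{\|z^k\|_N^2}+\frac{\|z^k\|_{N+1}^2}{\|z^{k-1}\|_N^2}=\frac{N-k}{N+1}+\frac k{N+1}=\frac N{N+1},
$$

where the first term is absent for $k=N$ and the second for $k=0$. Hence (27) is an equality for $w=1$. Dividing (26) by its value at $w=1$ proves (8).

Now let $w=e^f$. By (8), the sequence $F_N$ is concave. By Jensen's inequality and rotation invariance, $F_N\ge0$. A nonnegative concave sequence is nondecreasing.

If $f\in H^1$, then $F_N$ converges by Berman's theorem. Its increments tend to zero, so $F_N-F_{N-1}=\sum_{k\ge N}\delta_k$. Summing from $F_0=0$ gives the first identity in (9), and letting $N\to\infty$ gives the second. This proves Theorem 3. ∎

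**Remark 2.** Equation (9) implies $F_N\le\frac1{8\pi}\int|\nabla f|^2dA$. Berman's inequality [12, Corollary 3] has an additional factor $N/(N+1)$ on the right, which our argument does not recover.

**Remark 3.** Inequality (8) fails for every $\beta>2$, already at $N=1$. For the interaction $|x-y|^\beta$, one has

$$
\iint|x-y|^\beta\,d\omega\,d\omega=\frac{2^\beta}{1+\beta/2}.
$$

Let the probability measure $w\,d\omega$ concentrate equally near two antipodal points. Then $D_0=D_1=1$, while $D_2\to\frac12(1+\beta/2)>1$.

## 6. Some applications

We now prove the Corollary.

**(i) Hole probabilities.** Apply Theorems 1 and 3 to $w=1-\mathbb 1_\Omega$. By scaling, the planar statement also says that, at fixed density, the probability that $\xi\Omega$ is empty is log-concave in the area of $\xi\Omega$.

**(ii) Entanglement entropy.** Let $\lambda_0\ge\lambda_1\ge\cdots$ be the eigenvalues of $P\mathbb 1_\Omega P$. The entropy of the fermions in $\Omega$ is

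$$
S(B)=\sum_j\eta(\lambda_j),\qquad\eta(\lambda)=-\lambda\log\lambda-(1-\lambda)\log(1-\lambda).
$$

It is finite, because $\lambda_j$ is bounded by the corresponding eigenvalue of a disk containing $\Omega$, which is a Poisson tail.

We use the relation of Klich and Levitov [16] between entropy and counting statistics, in the form

$$
\eta(\lambda)=\int_{\mathbb R}\frac{\psi_\mu(\lambda)}{4\sinh^2(\mu/2)}\,d\mu,\qquad\psi_\mu(\lambda)=\log(1-\lambda+\lambda e^\mu)-\mu\lambda\ge0. \tag{28}
$$

To check it, note that

$$
\int_{\mathbb R}\frac{-\psi_\mu''(\lambda)}{4\sinh^2(\mu/2)}\,d\mu=\int_0^\infty\frac{du}{(1-\lambda+\lambda u)^2}=\frac1{\lambda(1-\lambda)}=-\eta''(\lambda).
$$

Both $\eta$ and $\psi_\mu$ vanish at $0$ and $1$. Integrating against the positive Dirichlet Green function of $[0,1]$ therefore gives (28).

By (3), $F(B;\mu\mathbb 1_\Omega)=\sum_j\psi_\mu(\lambda_j)$. All terms are nonnegative, so

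$$
S(B)=\int_{\mathbb R}\frac{F(B;\mu\mathbb 1_\Omega)}{4\sinh^2(\mu/2)}\,d\mu. \tag{29}
$$

By Theorem 2, the integrand is strictly increasing and strictly concave in $B$ for each $\mu\neq0$. The same is then true of $S$. On the sphere, (29) holds with $F_N$ in place of $F$, and Theorem 3 applies. ∎

The area laws of [6, 7] give the asymptotics $S\propto\sqrt B$ for regular regions. The Corollary holds at every value of the field, and includes regions with a fractal boundary.

## 7. Radial microscopic linear statistics

### 7.1 The Burgers equation

The function $e^h$ in (11) solves the heat equation. By the Hopf–Cole transformation [17],

$$
\partial_th=\tfrac12h_{yy}+\tfrac12h_y^2,\qquad h(0,\cdot)=g, \tag{30}
$$

so that $-h_y$ is a viscous Burgers velocity field. The function $h$ and its derivatives decay rapidly in $y$, locally uniformly in $t\ge0$.

Let $I(t)=\int(h-g)\,dy=t\,\Gamma(t;g)$. Integrating by parts, and using $\int h_y^2h_{yy}\,dy=0$, we obtain

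$$
I'(t)=\frac12\int h_y^2\,dy,\qquad I''(t)=-\int h_{yy}\,\partial_th\,dy=-\frac12\int h_{yy}^2\,dy. \tag{31}
$$

Taylor's formula gives (12). Moreover $\partial_t\Gamma=t^{-2}\int_0^ts\,I''(s)\,ds<0$. This proves Theorem 4(a).

The dissipation rate in (31) plays the role of $\operatorname{Tr}Z^2$. The prefactor in (10) is proportional to the length of the ring in units of its width. The maximum of the variance found in [9] thus results from the competition between this prefactor, which decreases with $\xi$, and $\Gamma$, which increases with $\xi$.

### 7.2 The rate function

The rate function $\Psi$ of [9] is the Legendre transform of the coefficient of $\sqrt N$ in the CGF. Let $\Delta_1\sqrt N$ be the leading term of the mean, and let $c=\hat r/(2\xi)$. For nonzero $\phi\in C_c^\infty(\mathbb R)$, equation (12) gives

$$
\frac1c\,\Psi(\Delta_1+cx)=\sup_\mu\big[-\mu x-\Gamma(\sigma^2;-\mu\phi)\big]\ \ge\ \frac{x^2}{2\int\phi'^2}. \tag{32}
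$$

For every $x$, the left side is nonincreasing in $\xi$.

### 7.3 Matching with the Coulomb gas regime

The limit in Theorem 4(b) is $\sigma\to0$ at fixed $\mu\sigma^2$. Expression (13) is the saddle point formula of [9, Appendix B], which describes the opening of holes.

Replace $g$ by $kg$ in $h$ and $I$. Since $k^{-2}\Gamma(1/k;kg)=I(k,1/k)/k$, we have

$$
k^2\frac d{dk}\,\frac{I(k,1/k)}k=\big(k\,\partial_kI-I-t\,\partial_tI\big)\Big|_{t=1/k}. \tag{33}
$$

Let $\langle\cdots\rangle_y$ be the Gaussian average over $v$, tilted by the probability density $e^{kg(y+v)-h}$. Then

$$
k\,\partial_kI-I=\int\big\langle kg(y+v)-h\big\rangle_y\,dy,\qquad\langle v\rangle_y=t\,h_y.
$$

For any real $\lambda$, Jensen's inequality applied to $\langle e^{\lambda v-kg(y+v)+h}\rangle_y=e^{\lambda^2t/2}$ gives

$$
\big\langle kg(y+v)-h\big\rangle_y\ge\lambda\,t\,h_y-\tfrac12\lambda^2t.
$$

Choose $\lambda=h_y$ and integrate over $y$. By (31) we obtain $k\,\partial_kI-I\ge t\,\partial_tI$, so (33) is nonnegative.

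At $t=1/k$, Laplace's method gives $h/k\to\max_u[g(u)-\frac12(u-y)^2]$ for each $y$. We have $|h/k|\le\|g\|_\infty$ everywhere, and $|e^h-1|\le2e^{k(\|g\|_\infty-d^2/2)}$ at distance $d$ from the support of $g$. Dominated convergence then gives (13). This completes the proof of Theorem 4. ∎

**Remark 4.** Monotonicity can fail at the edge of the droplet. There, the centered scaling function of [9] is

$$
\Gamma_{\rm edge}(t;g)=\frac1t\int_{-\infty}^0\Big[\log\overline{e^{g(y+v)}}-\overline{g(y+v)}\Big]dy.
$$

Take a smooth $g\ne0$ supported in $[1,2]$. Jensen's inequality, the bound $\log x\le x-1$ and the Gaussian tail bound give

$$
0<\Gamma_{\rm edge}(t;g)\le\frac{e^{-1/(2t)}}t\int(e^g-1-g)\,dy.
$$

Thus $\Gamma_{\rm edge}$ is positive and vanishes both as $t\to0$ and as $t\to\infty$.

## 8. Conclusion

We have shown that, in the homogeneous gas at $\beta=2$, the centered CGF of any bounded, compactly supported real test function is increasing and concave in the density. The crossover is encoded in one positive function $\nu$, whose first two moments are the Poisson and Gaussian limits. On the sphere, concavity in $N$ follows from the arithmetic–geometric mean inequality for an operator whose trace does not depend on the weight.

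Two questions remain open. We do not know whether (8) holds for $0<\beta<2$. We have also proved Theorem 4(b) only for the radial scaling function. Its analogue for general test functions would state that $k^{-2}F(kB;kf)$ is nondecreasing in $k$, so that the electrostatic limit is approached monotonically as well.

## Appendix A. Rapidly decreasing matrices

A polynomial in $a$ and $a^\dagger$ is a band matrix with polynomially bounded entries. The sums of such a polynomial and an element of $\mathcal S$ therefore form an associative algebra $\mathcal A$, in which $\mathcal S$ is a two-sided ideal. The elements of $\mathcal S$ are of trace class. For $M\in\mathcal S$ and $M'\in\mathcal A$, the sum $\sum_{m,n}M_{mn}M'_{nm}$ converges absolutely, so $\operatorname{Tr}(MM')=\operatorname{Tr}(M'M)$.

If $w=1$ for $|z|>R$, then (1) gives

$$
|K_{mn}|\le\|w-1\|_\infty\,\frac{(BR^2)^{1+(m+n)/2}}{\sqrt{m!\,n!}}.
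$$

Each derivative in $B$ obeys the same bound up to a polynomial factor in $m+n$, locally uniformly in $B$. Hence $K$ is smooth with values in $\mathcal S$.

For a nonzero vector $c\in\ell^2$ we have $\langle c,Tc\rangle=\int|\sum_nc_ne_n|^2\,w\,d^2z>0$, because a nonzero entire function cannot vanish for all $|z|>R$. Since $K$ is compact, $T$ has a bounded inverse, which is smooth in $B$ in operator norm. Finally,

$$
T^{-1}-1=-K+KT^{-1}K,\qquad|(KT^{-1}K)_{mn}|\le\|T^{-1}\|\,\|Ke_m\|\,\|Ke_n\|.
$$

Estimates of the same form hold for the derivatives, so $T^{-1}-1$ is smooth with values in $\mathcal S$.

## Appendix B. Comparison with the variance

We prove (22). Bounds of the CGF by the variance appear for orthogonal polynomial ensembles in [18].

For $0\le\theta\le1$, let $E$ be multiplication by $e^{\theta f/2}$, and let $T_\theta=PE^2P$, acting on the range of $P$. Then $P_\theta=EPT_\theta^{-1}PE$ is the orthogonal projection onto the range of $EP$. Differentiating $J(\theta)=\log\det T_\theta$ twice gives

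$$
J''(\theta)=\operatorname{Tr}(P_\theta f^2P_\theta)-\operatorname{Tr}\big((P_\theta fP_\theta)^2\big)=\|(1-P_\theta)fP_\theta\|_2^2.
$$

In particular $J''(0)=V(B)$. The relations $(1-P_\theta)EP=0$ and $P_\theta=EPE^{-1}P_\theta$ imply

$$
(1-P_\theta)fP_\theta=(1-P_\theta)E\,\big[(1-P)fP\big]\,E^{-1}P_\theta.
$$

Since $\|E\|\,\|E^{-1}\|\le e^{\|f\|_\infty}$, we get $J''(\theta)\le e^{2\|f\|_\infty}V(B)$. Exchanging $P$ with $P_\theta$ and $E$ with $E^{-1}$ gives $V(B)\le e^{2\|f\|_\infty}J''(\theta)$. Inserting both bounds in $F(B)=\int_0^1(1-\theta)J''(\theta)\,d\theta$ proves (22).
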